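# The Parity Hierarchy for Attention Heads, Without Polynomials

Claude

*Autonomous unpublished manuscript*

## Abstract

Why does parity cost exactly one attention head per bit? Rajaraman, Sundaram and Tesfaye proved that a one-layer attention-only transformer with $k$ heads can compute parity on $k$ bits, and that no embedding dimension or precision lets it do so on $k+1$ bits. We give a short, self-contained proof of both statements.

The main simplification is in the construction. We choose the heads so that a normalized table of their outputs is the identity matrix modulo a prime. No sign-representing polynomial, partial fractions, Cauchy determinant or limit is needed. For the lower bound, each head samples one token and we flip a bit that was not sampled.

The same use of a prime also shows that fewer than $2^{n+1}/n$ heads suffice for every $n$-bit Boolean function.

## 1 Introduction

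The *head complexity* of a Boolean function is the least number of heads with which one attention layer computes it. The main theorem of Rajaraman, Sundaram and Tesfaye [RST26, Theorems 1 and 2] says that $k$-bit parity has head complexity exactly $k$. Each additional head therefore adds expressive power.

The obvious way to spend $k$ heads on parity is to let head $j$ detect the inputs of Hamming weight $j$. This seems impossible: a head that ignores positions is monotone in the Hamming weight, so it cannot single out a middle level. The construction in [RST26] instead designs the sum of the heads as a rational function and then decomposes it. Our observation is that the obvious plan works modulo a prime, and that this is enough.

### 1.1 Summary of Results

- **The hierarchy at full strength.** Theorem 1 gives the lower bound for arbitrary embeddings, dimension and precision. Theorem 2 gives the matching construction with an additive embedding and no ties. It uses dimension $3$, where [RST26] uses $k+3$. Neither proof needs an auxiliary lemma or a cited result.
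- **Fewer heads for arbitrary functions.** Theorem 3 lowers the universal upper bound of [RST26] from $2^n$ heads to fewer than $2^{n+1}/n$. This is a by-product and is not used for the hierarchy.

The compactness and counting theorems of [RST26] are separate results, which we do not revisit.

### 1.2 Closest Prior Work

We know of three papers that determine the head count of parity.

The construction in [RST26] forms a polynomial with half-integer roots and checks its signs. It then expands a quotient in partial fractions, distributes the constant term among the heads, and solves for two values per head. A limiting argument disposes of the query token.

Viswanathan, Dimitrov, Rocca and Sirikonda [VDRS26] treat all symmetric functions. They use a sign-representing polynomial, partial fractions, and a normal-form theorem that converts fractions to heads. Hsu and Xu [HX26] treat symmetric functions without positional embeddings, using reciprocals of affine functions of the Hamming weight and a factorization argument.

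We keep from these works the use of denominators affine in the Hamming weight. Interpolation over Hamming levels is also known. It appears in [VDRS26, Theorem 4], and in the endpoint-selection construction of [RST26, Appendix B], which quotes the invertibility of Cauchy matrices. Our matrix for parity is itself a multiple of a Cauchy matrix. The new step is to choose the denominators so that its invertibility can be read off from its entries.

The lower bounds in all three papers clear denominators and use the fact, due to Minsky and Papert [MP69], that low-degree polynomials cannot sign-represent parity. That argument was already short. Ours is the same cancellation carried out as a single pairing, and we claim only the presentation.

### 1.3 Overview of Techniques

**The unread bit (Section 3.1).** A head outputs the expected value of one randomly chosen token. Its choice depends on the other tokens only through the softmax denominator. Weighting each input by the product of the denominators removes this dependence, so a bit that no head chooses is a fair coin.

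**The prime (Section 3.2).** Let $1\le c,j\le k$ and let $p>k$ be prime. The fraction $p/(p+c-j)$ equals $1$ when $c=j$, and is $0$ modulo $p$ otherwise. These $k$ functions of $c$ are therefore a basis, and some combination of them alternates in sign.

## 2 Preliminaries

We use the model of [RST26] unchanged.

### 2.1 Inputs and embeddings

An input $x\in\{0,1\}^n$, of Hamming weight $|x|$, is followed by a query token $?$. Bit $b$ in position $i$ is embedded as a row vector $v_{b,i}\in\mathbb R^d$, and the query as $v_?\in\mathbb R^d$. The matrix $X$ has rows $X_i=v_{x_i,i}$ for $i\le n$ and $X_{n+1}=v_?$. An arbitrary embedding is called *joint*. It is *additive* if $v_{b,i}=\tau_b+\pi_i$ for some vectors $\tau_b,\pi_i$.

### 2.2 The model

**Definition 1.** A *$k$-head transformer* consists of an embedding, matrices $A_j\in\mathbb R^{d\times d}$ and $V_j\in\mathbb R^{d\times d_{\rm out}}$ for $1\le j\le k$, and row vectors $w_0,w_1\in\mathbb R^{d_{\rm out}}$. Its logits are

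$$Z_b(x)=\Big\langle w_b,\ \sum_{j=1}^k \mathrm{Softmax}(v_?A_jX^\top)\,XV_j\Big\rangle,\qquad b\in\{0,1\}.$$

It outputs $1$ if the *gap* $\Delta(x)=Z_0(x)-Z_1(x)$ is negative, and $0$ otherwise.

### 2.3 Scalar normal form

Head $j$ gives position $i$ a *weight* and a *value*,

$$r_j(i,x)=\exp(v_?A_jX_i^\top)>0,\qquad u_j(i,x)=X_iV_j(w_0-w_1)^\top .$$

Both depend on $x$ only through the token in position $i$. Writing out the softmax gives

$$\Delta(x)=\sum_{j=1}^k\sum_{i=1}^{n+1}\frac{r_j(i,x)}{d_j(x)}\,u_j(i,x),\qquad d_j(x)=\sum_{i=1}^{n+1}r_j(i,x).\tag{1}$$

## 3 The Exact Parity Hierarchy

Let $\mathcal F_k$ be the class of Boolean functions computable with at most $k$ heads. The next two theorems place $(k+1)$-bit parity in $\mathcal F_{k+1}\setminus\mathcal F_k$, for joint and additive embeddings alike.

### 3.1 The unread bit: $k$ heads fail on $k+1$ bits

**Theorem 1.** No $k$-head transformer computes $(k+1)$-bit parity, whatever its embedding, dimension and real parameters.

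*Proof.* Draw $x\in\{0,1\}^{k+1}$ with probability proportional to $d_1(x)\cdots d_k(x)$. Given $x$, let each head $j$ independently pick a position $i_j$ with probability $r_j(i_j,x)/d_j(x)$. Put $U=\sum_j u_j(i_j,x)$, so that $\mathbb E[U\mid x]=\Delta(x)$ by (1).

The denominators cancel, so the outcome $(x,i_1,\dots,i_k)$ has probability proportional to $\prod_j r_j(i_j,x)$. At least one of the $k+1$ bits is picked by no head. Flip the first such bit, keeping $i_1,\dots,i_k$ fixed. This pairs each outcome with one of the same probability, the same $U$ and the opposite parity. Hence

$$\mathbb E\big[(-1)^{|x|}\Delta(x)\big]=\mathbb E\big[(-1)^{|x|}U\big]=0 .$$

If the transformer computed parity, $(-1)^{|x|}\Delta(x)$ would be nonnegative on even inputs and positive on odd ones. Every input has positive probability, so this is a contradiction. ∎

**Remark 1.** The proof applies to arbitrary positive weights and real values in (1), which is the generality of [RST26, Theorem 1]. It also applies to longer sequences with a fixed query in which each position depends on at most one bit: flip the first bit on which no picked position depends. That is the form used in [RST26] for endpoint selection and multi-hop induction.

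### 3.2 Matching upper bound: one head per level, modulo a prime

**Theorem 2.** For every $k\ge1$, some $k$-head transformer with an additive embedding of dimension $3$ computes $k$-bit parity, and its gap is never zero.

*Proof.* Embed the symbols $0,1,?$ as the standard basis of $\mathbb R^3$, regardless of position. Take $d_{\rm out}=1$, $w_0=1$ and $w_1=0$. The last row of $A_j$ then lists the logarithms of the three symbols' weights, and the column $V_j$ lists their values. So we may prescribe any positive weights and any real values.

Fix a prime $p>2k$. With $\lambda_j$ to be chosen, define head $j$ by:

| symbol | $0$ | $1$ | $?$ |
|---|---|---|---|
| weight | $1$ | $2$ | $p-k-j$ |
| value | $0$ | $p\lambda_j/2$ | $0$ |

On an input with $c$ ones, the weights add up to $(k-c)+2c+(p-k-j)=p+c-j$. By (1),

$$\Delta(x)=c\sum_{j=1}^k M_{cj}\lambda_j,\qquad M_{cj}=\frac{p}{p+c-j}.$$

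The matrix $M=(M_{cj})_{1\le c,j\le k}$ is *the identity modulo $p$*: its diagonal entries are $1$, and each other entry has the form $pa/b$ with integers $a,b$ and $p\nmid b$. Sums and products preserve this form, so $\det M=1+pa/b$ for some such $a,b$. This is nonzero because $p\nmid b+pa$.

We may therefore choose $\lambda$ with $(M\lambda)_c=(-1)^c$ for $1\le c\le k$. Then

$$\Delta(x)=(-1)^c\,c\qquad\text{for all }0\le c\le k,$$

which is negative exactly when $c$ is odd. To remove the tie at $c=0$, add $\tfrac12$ to all three values of head $1$. This adds $\tfrac12$ to $\Delta$ and changes no output. ∎

**Remark 2.** For $k=2$ and $p=5$ the solution is $\lambda=(54,-44)$. Before the final shift, the gap is $270c/(c+4)-220c/(c+3)$, which takes the values $0,-1,2$ at $c=0,1,2$.

## 4 A Universal Upper Bound for General Binary Functions

The determinant argument does not need the denominators to be functions of a single variable. Modulo $p$, a head can also detect the neighbors of a vertex of the cube, and its numerator can tell those neighbors apart. One head then serves many inputs.

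**Theorem 3.** Let $n\ge1$ and let $m$ be the largest power of two with $m\le n$. Every function $g:\{0,1\}^n\to\mathbb R$ is the gap of a transformer with $2^n/m<2^{n+1}/n$ heads and an additive embedding of dimension $n+3$. Taking $g=1-2f$, every Boolean function $f$ is computable with this many heads.

*The proof is in Appendix A.*

**Remark 3.** The universal bounds stated in [RST26] and [VDRS26] are $2^n$ and $2^n-1$. The former comes with $O(n)$-bit parameters, which we do not claim. The latter paper also mentions further bounds that it does not report, and we have not compared against those.

## 5 Conclusion

Both halves of the hierarchy have a direct explanation. With fewer heads than bits, a sampled computation leaves some bit unread. With one head per bit, every nonzero Hamming level has its own detector modulo a prime.

**The worst case.** Almost all Boolean functions need $\Omega(2^n/n^2)$ heads [RST26], so Theorem 3 narrows the gap between the bounds from a factor of order $n^2$ to one of order $n$. Our construction fits all $2^n$ values of $\Delta$, although only their signs matter. We do not know whether that freedom saves the remaining factor.

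## 6 Related Work

**Heads and parity.** Tesfaye, Kujawa, Rajaraman and Sundaram [TKRS26] separated one head from two. Viswanathan did so for two-bit parity, as described in [HX26]. Kozachinskiy, Steifer and Wałęga [KSW26] and Hsu [Hsu26] used the rational form of a head to prove parity lower bounds for richer read-outs. For general symmetric functions, the polynomial method of [HX26, VDRS26] gives the exact head count, which our argument does not.

**Borrowed tools.** Isolating the one denominator divisible by a prime is the classical way to show that harmonic sums are not integers [The15]. Proving independence by reduction modulo a prime is standard in combinatorics [BF92]. The covering in Appendix A comes from Hamming's code [Ham50], and Lupanov used such coverings by spheres in circuit synthesis [Lup58]. Step 3 of that appendix reproves a special case of [VDRS26, Theorem 1].

## Appendix A. Deferred Proof

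*Proof of Theorem 3.*

**Step 1: Cover the cube.** Write $m=2^t$ and list the elements of $\mathbb F_2^t$ as $h_1,\dots,h_m$. The linear map $\sigma(x)=\sum_{i\le m}x_ih_i$ from $\mathbb F_2^n$ to $\mathbb F_2^t$ is onto, so its kernel $C$ has $2^n/m$ elements. Every vertex $y$ has a neighbor in $C$, obtained by flipping the coordinate $i$ with $h_i=\sigma(y)$.

**Step 2: Find a basis.** Fix a prime $p>n$. For $a\in C$ put

$$d_a(x)=p(1+|x|)+|x\oplus a|-1 .$$

Each $x_i\oplus a_i$ is either $x_i$ or $1-x_i$, so $d_a$ is affine in $x$. Its coefficients $p\pm1$ and its constant term $p+|a|-1$ are all positive.

For each vertex $y$, let $a\in C$ be its neighbor from Step 1 and $i$ the flipped coordinate. Define

$$\phi_y(x)=\frac{p\,(1+|y|)\,(x_i\oplus a_i)}{d_a(x)} .$$

There are three cases.

- If $x=y$, then $\phi_y(x)=1$.
- If $x$ is another neighbor of $a$, then $x_i=a_i$, so $\phi_y(x)=0$.
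- Otherwise $|x\oplus a|-1$ is nonzero and less than $p$ in absolute value. Then $p$ divides the numerator of $\phi_y(x)$ and does not divide $d_a(x)$.

Thus the matrix $(\phi_y(x))_{x,y}$ is the identity modulo $p$, and it is invertible as in the proof of Theorem 2. Expand $g$ in the basis $\{\phi_y\}$ and collect the terms with the same $a$. This gives

$$g=\sum_{a\in C}\frac{s_a}{d_a}$$

with every $s_a$ affine.

**Step 3: Realize each fraction by one head.** Let $\tau_0,\tau_1,\pi_1,\dots,\pi_n,v_?$ be the standard basis of $\mathbb R^{n+3}$, and take $d_{\rm out}=1$, $w_0=1$, $w_1=0$. Fix $a$, and write

$$d_a=\alpha_0+\sum_{i=1}^n\alpha_ix_i,\qquad s_a=\beta_0+\sum_{i=1}^n\beta_ix_i .$$

Choose $\varepsilon>0$ so that $\rho=\alpha_0-\varepsilon\sum_{i=1}^n\alpha_i$ is positive. Give bit $b$ in position $i$ the weight $\alpha_i(\varepsilon+b)$ and the value $\beta_i/\alpha_i$. Give the query the weight $\rho$ and the value $(\beta_0-\varepsilon\sum_{i=1}^n\beta_i)/\rho$.

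The additive embedding permits these choices. Each bit's log-weight is a function of $i$ plus a function of $b$, its value depends only on $i$, and the query has its own coordinate. The weights sum to $d_a(x)$ and the weighted values sum to $s_a(x)$. By (1), these $|C|$ heads have gap $g$. ∎

## References

- **[BF92]** L. Babai and P. Frankl. *Linear Algebra Methods in Combinatorics.* Lecture notes, University of Chicago, 1992.
- **[Ham50]** R. W. Hamming. Error detecting and error correcting codes. *Bell System Technical Journal* 29, 1950.
- **[Hsu26]** D. Hsu. Lower bounds for one-layer transformers that compute parity. arXiv:2605.12171, 2026.
- **[HX26]** D. Hsu and M. Xu. Attention-based representations for multi-task computation. arXiv:2608.04243, 2026.
- **[KSW26]** A. Kozachinskiy, T. Steifer and P. Wałęga. Parity, sensitivity, and transformers. arXiv:2602.05896, 2026.
- **[Lup58]** O. B. Lupanov. On the synthesis of contact circuits. *Doklady Akademii Nauk SSSR* 119, 1958.
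- **[MP69]** M. Minsky and S. Papert. *Perceptrons.* MIT Press, 1969.
- **[RST26]** R. Rajaraman, R. Sundaram and A. Tesfaye. The head complexity of Boolean functions in single-layer attention. arXiv:2609.04046, 2026.
- **[The15]** L. Theisinger. Bemerkung über die harmonische Reihe. *Monatshefte für Mathematik und Physik* 26, 1915.
- **[TKRS26]** A. Tesfaye, Z. Kujawa, R. Rajaraman and R. Sundaram. Two (narrow) heads are better than (an arbitrarily wide) one. ICLR, 2026.
- **[VDRS26]** K. Viswanathan, P. Dimitrov, S. Rocca and S. Sirikonda. Formally verified autoresearch for analyzing the expressivity of multi-head attention. arXiv:2610.25341, 2026.
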